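# The Sample Complexity of Exploration with State Observation Costs: Exponent 3 − 1/H in Episodes of Length H

Claude

*Autonomous unpublished manuscript*

## Abstract

Nam, Fleming and Brunskill gave an $\tilde O(\epsilon^{-3})$ learning guarantee for ACNO-MDPs, in which observing the state costs $c$. They define sample complexity as the number of steps at which the learner is more than $\epsilon$ suboptimal from its current belief, but their theorem controls only the value at the start of an episode. We determine the optimal power of $1/\epsilon$ under the definition itself, for tabular problems in which an unobserved step reveals neither state nor reward.

For episodes of fixed length $H\ge2$, the optimal exponent is $3-1/H$. With $S\ge8H$ states, $A\ge2$ actions, $c\le1/20$ and small $\epsilon$, the optimal rate is $\tilde\Theta(SA\epsilon^{-2}(c/\epsilon)^{1-1/H})$. Deterministic algorithms need exponent 3, and so does any bound polynomial in $S,A,H$. In discounted problems without resets, no deterministic algorithm has finite sample complexity, while a randomized algorithm attains exponent 3, the best possible for a polynomial bound. If values may also be conditioned on coin tosses that the learner announces, the episodic exponent is $5/2$.

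## 1 Introduction

A clinician may order a test that cannot help the present patient, in order to learn how to treat later ones. Such a test lowers the expected quality of care as soon as it becomes likely, even if it is never ordered. We ask how often a learner must be in this position.

Action-contingent noiselessly observable MDPs (ACNO-MDPs) [1] model such decisions. Definition 1 of [1] adopts the sample complexity of exploration [2, 3], which counts the steps $t$ at which the learner's value is below $V^*(b_t)-\epsilon$, where $b_t$ is the current belief. It is stated for a single infinite trajectory and extended to episodes by concatenation.

The theorem of [1] concerns a weaker criterion. After $\tilde O(S^5A^2H^5/\epsilon^3)$ episodes, *Observe-then-Plan* is near-optimal from the initial belief. For that criterion exponent 2 is attainable, because paying for all observations in training reproduces hindsight observability [6].

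We show that under the stated definition, exponent 3 can be improved by exactly $1/H$.

**Table 1: Optimal exponent of $1/\epsilon$ in the sample complexity of exploration.** The remaining factors must be polynomial in $S$ and $A$.

| Setting | Deterministic | Randomized | Announced coins |
|---|---|---|---|
| MDP [4, 5] | 2 | 2 | not considered |
| Episodic ACNO-MDP, fixed $H\ge2$ | **3** | $\mathbf{3-1/H}$ | **5/2** |
| Episodic ACNO-MDP, bound polynomial in $H$ | **3** | **3** | **5/2** |
| ACNO-MDP without resets, bound polynomial in $1/(1-\gamma)$ | **no finite bound** | **3** | in $[5/2,3]$ |

The source of the exponent is as follows. A step is already a mistake if an otherwise useless test follows it with probability above $\epsilon/c$. The environment can make this probability climb from $\epsilon/c$ to 1 in $H$ equal multiplicative stages. The first mistake then occurs when the test has probability only about $(\epsilon/c)^{1-1/H}$. Each test therefore comes with about $(c/\epsilon)^{1-1/H}$ mistakes, and about $SA/\epsilon^2$ tests are needed. Our episodic algorithm matches this by letting its testing probability depend on how early a test became likely.

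## 2 Related Work

**PAC exploration.** In MDPs, deterministic algorithms attain exponent 2 [4, 5]. The lower bound of Lattimore and Hutter [5] uses a delaying state to charge the learner for errors that it is about to make. We borrow this idea. There it changes the dependence on the horizon, and here it changes the dependence on $\epsilon$.

**Restricted observations.** Guarantees measured from the start of each episode are known for hindsight [6], delayed [7] and action-triggered [8] observations. Costly rewards are studied in [9]. The closest result under our criterion is an $\epsilon^{-3}$ upper bound for monitored MDPs [10], where states are always visible. Paid observations also cause $T^{2/3}$ regret [11]. This does not imply our lower bounds, since for a given $\epsilon$ a bandit learner can stop paying after $\tilde O(A/\epsilon^2)$ rounds. For ACNO-MDPs under this criterion, we know of no earlier finite upper bound and no lower bound with exponent above 2.

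**Techniques.** We use optimistic bonuses [3], the $(1+1/H)$ recursion [12], union bounds over action sequences [6, 7], policy certificates [13], random queries [14], delay phases [5], the standard bandit change of measure [15], and Hellinger subadditivity [16, 17].

## 3 Problem Setting

There are $S$ states, $A\ge2$ controls and an unknown stationary kernel $p$. The initial state, the reward $r(s,a,s')\in[0,1]$ and the cost $c\in(0,1]$ are known. At step $t$ the learner chooses a control $a_t$ and a bit $o_t$, and earns $r(s_t,a_t,s_{t+1})-co_t$. It sees $s_{t+1}$ if $o_t=1$ and **sees nothing otherwise**. Unknown Bernoulli rewards that are revealed with the observation are covered by storing the last reward in the state.

In the *episodic* setting, the state is reset after every $H$ steps, and values are undiscounted sums to the end of the episode. In the *continuing* setting, there are no resets and values are discounted by $\gamma<1$.

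**Sample Complexity.** Let $\mathcal F_t$ be the path of choices and observations before step $t$. An algorithm, which may depend on $\epsilon$ and $\delta$, assigns to each path a distribution over $(a_t,o_t)$. Let $b_t$ be the law of $s_t$ given $\mathcal F_t$, and let $V_t^{\rm alg}$ be the algorithm's expected return given $\mathcal F_t$.

**Definition 1** (following [1–3]). *Step $t$ is a mistake if $V_t^{\rm alg}<V^*(b_t)-\epsilon$. An algorithm has sample complexity at most $N\ge1$ if, on every instance, it makes at most $N$ mistakes with probability at least $1-\delta$.*

We also consider *announced coins*: before each step, the algorithm may add coin tosses to $\mathcal F_t$. This is a more permissive criterion than Definition 1.

**Losses.** The loss of step $t$ is $G_t=V^*(b_t)-Q^*(b_t,a_t,o_t)\ge0$. Telescoping gives

$$V^*(b_t)-V_t^{\rm alg}=\mathbb E\Big[\sum_{k\ge0}\gamma^kG_{t+k}\,\Big|\,\mathcal F_t\Big].\tag{1}$$

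In the episodic setting $\gamma=1$ and the sum ends with the episode. Throughout, $\tilde O$ hides logarithms of the parameters, including $1/\epsilon$ and $1/\delta$.

## 4 Results

**Theorem 1.** *Let $D\ge2$, $S\ge8D$, $c\le1/20$, $\delta\le1/20$ and $\epsilon\le c\,2^{-D-1}$. Consider the episodic setting with $H\ge D$, or the continuing setting with $\gamma^D\ge1/2$. With absolute implied constants, the sample complexity is*

1. *$\Omega\big(\frac{SA}{D\epsilon^2}(c/\epsilon)^{1-1/D}\big)$ for every algorithm;*
2. *$\Omega\big(\frac{SA}{\epsilon^2}(c/\epsilon)^{1/2}\big)$ even with announced coins;*
3. *$\Omega(Ac/\epsilon^3)$ for every deterministic algorithm.*

Take $D=\lfloor\log_2(c/\epsilon)\rfloor-1$, $S=8D$, $A=2$, and either $H=D$ or $1-\gamma=1/(2D)$. Part 1 then gives $\Omega(c/\epsilon^3)$ on instances of logarithmic size and horizon. Hence no polynomial bound has exponent below 3.

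**Theorem 2.** *In the episodic setting with $\epsilon\le c$, Algorithm 1 has sample complexity*

$$\tilde O\Big(\Big(\frac{SAH^{10}}{\epsilon^2}+\frac{S^2AH^6}{\epsilon}\Big)\Big(\frac c\epsilon\Big)^{\nu}\Big),$$

*where $\nu=1-1/H$ for its randomized version, $\nu=1$ for its deterministic version, and $\nu=1/2$ with announced coins.*

Fix $H\ge2$, and assume the conditions of Theorem 1 with $D=H$ and $\epsilon\le1/S$. The randomized and announced-coin bounds then match in $S,A,c,\epsilon$ up to logarithms. The deterministic bounds match in $A,c,\epsilon$.

**Theorem 3.** *In the continuing setting, let $\epsilon<\min\{c,1/2\}$, $\delta<1/2$ and $S=A=2$. There is an instance whose state never changes on which every algorithm of finite sample complexity observes infinitely often, with probability at least $1-2\delta$. No deterministic algorithm has finite sample complexity.*

Without resets, then, a learner cannot confine its exploratory observations to an initial phase. Randomized spot checks nevertheless suffice.

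**Theorem 4.** *In the continuing setting with $\epsilon\le1$, Algorithm 2 has sample complexity $\tilde O\big(S^3A(1-\gamma)^{-13}\epsilon^{-3}\big)$.*

## 5 Discussion

Observation costs change the exponent of PAC exploration and make randomization useful, or even necessary. The lower bounds rely on rewards being hidden on unobserved steps. The upper bounds are statistical: like [1], they use an exact planner. We have not optimized the powers of the horizon, or of $S$ in Theorem 4. The exponent for announced coins without resets remains open.

## Appendix A. Proofs

Notation is local to each subsection. We use one standard inequality repeatedly.

**Lemma 1.** *Let $X_k\in[0,1]$ be adapted to a filtration, with conditional means $m_k$ given the past. Each of the following holds for all $K$ with probability at least $1-e^{-\iota}$:*

$$\sum_{k\le K}X_k\le2\sum_{k\le K}m_k+\iota,\qquad \sum_{k\le K}m_k\le2\sum_{k\le K}X_k+2\iota.$$

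*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum(X_k-2m_k)$ and $\exp\sum(m_k/2-X_k)$ are supermartingales. Apply Ville's inequality. ∎

### A.1 Lower bounds

**The instances.** Fix $\beta\le1/2$, an integer $m\ge1$ and $\theta\in[A]^m$. Put $\Delta=20\epsilon\le1/8$. The initial state is $x_1$.

- At $x_h$, for $1\le h<D$, control 1 earns reward 1. Under every control, the process moves to each of $y^+_{h+1},y^-_{h+1}$ with probability $(1-\beta)/2$. With probability $\beta$ it moves to $x_{h+1}$ or, if $h=D-1$, to a uniformly chosen *target* among $z_1,\dots,z_m$.
- For $2\le h\le D$, control 1 earns reward 1 at $y_h^+$, and every other control earns reward 1 at $y_h^-$. The states $y_h^\pm$ and an idle state $u_h$ all move to $u_{h+1}$, where $u_{D+1}=v_0$.
- From $z_i$, control $a$ leads to $v_1$, with reward 1, with probability $\frac12+\Delta\mathbb 1[a=\theta_i]$. Otherwise it leads to $v_0$.
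- The states $v_0,v_1$ move to $v_0$ in the episodic setting and to $x_1$ in the continuing setting.

All other rewards are zero. There are $m+4D-2$ states, and we add unreachable states if needed.

A *round* is an episode or, in the continuing setting, a cycle of $D+1$ steps. Its first $D$ states do not depend on the learner's choices or on $\theta$. It reaches a target with probability $\lambda=\beta^{D-1}$. A *test* is an observation bought at step $D$ while at a target. Only tests carry information about $\theta$.

We use three facts about losses.

- **(L1)** Observing at step $D$ loses at least $c$, since $v_0$ and $v_1$ have identical futures.
- **(L2)** When the state is known to be $z_i$, a control other than $\theta_i$ loses at least $\Delta$.
- **(L3)** When the state is known to be $x_h$, any choice other than $(a,o)=(1,1)$ loses at least $1/8$. We call such a choice a *deviation*.

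For (L3), a wrong control loses 1. Not observing forces the same next control at $y^+_{h+1}$ and $y^-_{h+1}$, which forfeits the reward at one of them. This loses at least $\gamma(1-\beta)/2-c\ge2^{-1/2}/4-1/20>1/8$.

The three parts of Theorem 1 use the following parameters. The hypotheses for any $D$ imply those for $D=2$.

| Part | Depth | $m$ | $\beta$ |
|---|---|---|---|
| 1 | $D$ | $S-4D+2$ | $(2\epsilon/c)^{1/D}$ |
| 2 | $D=2$ | $S-6$ | $(2\epsilon/c)^{1/2}$ |
| 3 | $D=2$ | $1$ | $4\epsilon/c$ |

In each case $\beta\le1/2$ and $8D\epsilon\le1/10$.

*Proof of Theorem 1.* Condition on the path at the start of round $k$, including any coins announced before its first step. Let $\mu_k$ be the probability that the round contains a mistake, $\sigma_k$ the probability of a test, and $\omega_k$ the probability of playing a wrong control at a target. Lemma 2 below gives

$$\sigma_k\le2\lambda\mu_k+D\lambda^2,\qquad \omega_k\le\mu_k+3\lambda/20.\tag{2}$$

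Suppose the sample complexity is at most $N$. Put $N'=N+1$ and $K=\lceil20N'/\lambda\rceil$. Let $E_k$ be the event that at most $N$ rounds before round $k$ contain mistakes. Then $\sum_k\mathbb E[\mathbb 1_{E_k}\mu_k]\le N'$, and all the $E_k$ hold with probability at least $1-\delta$.

We turn the algorithm into an estimator. Draw $I\in[m]$ and $k\in[K]$ uniformly, and run $K$ rounds. From the path at the start of round $k$, simulate the algorithm against the state sequence $x_1,\dots,x_{D-1},z_I$. Output its control $\hat a$ at step $D$. The simulation has the law of round $k$ conditioned on reaching a target, so (2) gives

$$\Pr(\hat a\ne\theta_I)\le\delta+\frac{N'}{K\lambda}+\frac3{20}\le\frac14.$$

By (2), we also have $\sum_{k\le K}\mathbb E[\mathbb 1_{E_k}\sigma_k]\le22D\lambda N'$. Let the estimator see the first $D$ states of each round, and let it abort just before the number of tests at $z_I$ would exceed

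$$n=440D\lambda N'/m.$$

By Markov's inequality it aborts with probability at most $\delta+1/20$. It is therefore correct with probability at least $0.65$ for every $\theta$.

Fix $I$ and the other coordinates of $\theta$. Let $P_a$ be the law of this experiment when $\theta_I=a$, and $P_0$ its law when every control at $z_I$ has mean $1/2$. Let $n_a$ count the tests of control $a$ at $z_I$. The chain rule gives $\mathrm{KL}(P_0\|P_a)\le4\Delta^2\mathbb E_0n_a$, and $\sum_an_a\le n$. By Pinsker's inequality and concavity,

$$\frac1A\sum_aP_a(\hat a=a)\le\frac1A+\Delta\sqrt{2n/A}.$$

Averaging over $I$ and the other coordinates gives $\Delta\sqrt{2n/A}\ge0.15$. Hence $N=\Omega(mA/(D\lambda\epsilon^2))$. Substituting the parameters proves all three parts. ∎

It remains to relate tests to mistakes within one round.

**Lemma 2.** *The inequalities (2) hold in each of the three cases.*

*Proof.* We drop the index $k$. Consider a step, among the first $D$ of the round, that is not a mistake. By (1) and (L1), a test has conditional probability at most $2\epsilon/c$. If the state is known to be $x_h$, a deviation has probability at most $8\epsilon$ by (L3). If it is known to be $z_i$, a wrong control has probability at most $1/20$ by (L2).

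A wrong control at a target requires one of three events:

- the round contains a mistake;
- the first deviation occurs at a step that is not a mistake, and a target is reached;
- there is no deviation, and a wrong control is played at a target step that is not a mistake.

Their probabilities are at most $\mu$, $8D\epsilon\lambda$ and $\lambda/20$. This bounds $\omega$.

We next bound $\sigma$ in parts 1 and 2. For $h<D$, let $\tau_h$ be the path that reaches $x_h$ without deviating. It is unique, also in part 2, where only $\tau_1$ occurs. Let $j$ be the least index such that $\tau_j$ is a mistake, with $j=D$ if there is none.

If $j=1$, then $\mu=1$ and $\sigma\le\lambda$. Otherwise a test requires either reaching $\tau_{j-1}$ or deviating earlier. Since $2\epsilon/c=\beta^D$,

$$\sigma\le\beta^{j-2}\beta^D+8D\epsilon\lambda\le\lambda\beta^{j-1}+D\lambda^2/10,$$

where we used $\epsilon=c\beta\lambda/2\le\lambda/80$. If $j=D$, the first term is $\lambda^2$. If $j<D$, then $\mu\ge\Pr(\tau_j)\ge(1-8D\epsilon)\beta^{j-1}\ge\beta^{j-1}/2$. Both cases give (2).

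In part 3 the algorithm is deterministic and there is one target, so $\sigma\in\{0,\beta\}$. Since $\beta>2\epsilon/c$, the value $\sigma=\beta$ makes the first step a mistake. Thus $\sigma\le\lambda\mu$. ∎

*Proof of Theorem 3.* The instance $M_\varrho$ starts in $u$, where control 1 earns 1 and control 2 earns 0. Under either control it moves with probability $\varrho$ to an absorbing state $v$, where these rewards are exchanged.

Let $E_T$ be the set of paths on which $v$ is never seen and, from step $T$ on, the algorithm never observes and gives control 1 probability at least $1-\epsilon$. Coupling the instances gives $P_\varrho(E_T)\ge(1-\varrho)^TP_0(E_T)$.

If $\varrho>0$, then $b_t(v)\to1$ on $E_T$. The expected loss at late steps is at least $(1-\epsilon)(2b_t(v)-1)>\epsilon$, so there are infinitely many mistakes. Hence $P_\varrho(E_T)\le\delta$. Letting $\varrho\to0$ and then $T\to\infty$ gives $P_0(\bigcup_TE_T)\le\delta$.

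In $M_0$, control 2 loses 1. Every path with finitely many mistakes and finitely many observations therefore lies in some $E_T$. So the number of observations is finite with probability at most $2\delta$. For a deterministic algorithm, each observation in $M_0$ is a mistake, because it loses $c>\epsilon$. ∎

### A.2 The episodic algorithm

We add $c$ to every payoff, so that step $i$ pays $R_i=r+c(1-o_i)\in[0,2]$. Set

$$B=2H,\qquad \eta=\frac{\epsilon}{72H^2},\qquad \xi=\frac\eta{12H^2},\qquad \chi=\frac{\epsilon}{12cH},\qquad \iota=C_0\ln\frac{2SAH}{\epsilon\delta},$$

where $C_0$ is a large absolute constant. Note that $6\eta\le\chi\le1$.

A transition is *recorded* when both of its endpoints are observed. The initial state counts as observed. Define

$$w(n)=\min\{1,\ \sqrt{H\iota/n}+4SH\iota/n\},\qquad w(0)=1,$$

and let $\bar n$ be the least $n$ with $w(n)\le\xi$. Let $n(s,a)$ be the number of recorded transitions from $(s,a)$ before the current episode, capped at $\bar n$. Let $\hat p(\cdot|s,a)$ be the empirical law of the first $n(s,a)$ of them, arbitrary if there are none. We write $w_i=w(n(s_i,a_i))$.

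**Definition 2** (plans and α-vectors). *A node $(h,s)$ is a step $h$ that begins with the observed state $s$. A plan at step $h$ is a sequence of choices that ends at its first observation or at step $H$. The α-vector of a plan with first choice $(a,o)$ is*

$$\alpha_h(s)=\sum_{s'}p(s'|s,a)\phi(s'),\qquad \phi(s')=r(s,a,s')+c(1-o)+f(s').\tag{3}$$

*Here $f$ is the α-vector of the rest of the plan, or $V_{h+1}$ if the plan has ended. We set $V_h(s)=\max\alpha_h(s)$ over plans, and $V_{H+1}=0$.*

Thus $V_h(s)$ is the optimal value at the node. Define $\tilde\alpha$ and $\tilde V$ by the same recursion, with $\hat p$ in place of $p$ and the bonus $Bw(n(s,a))$ added. Let $\pi$ run, at each node, a plan maximizing $\tilde\alpha$. Write $\mathbb E$ and $\hat{\mathbb E}$ for expectations under $\pi$ from a node, using $p$ and $\hat p$ respectively.

**Definition 3.** *Let $U(h,s)=\hat{\mathbb E}\sum_{i\ge h}w_i$. The node is doubtful if $U(h,s)>\eta$. Let $M(h,s)$ be the probability, under $\hat p$ and $\pi$, of visiting a doubtful node from $(h,s)$, counting $(h,s)$ itself.*

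**Algorithm 1** (one episode)

1. Compute $\pi$, $U$ and $M$, and follow $\pi$.
2. Raise the *alarm* at the first node $(j,s)$ with $M(j,s)\ge\mu_j$.
3. At the first doubtful node, start an *audit* with probability $\rho_j$, where $j$ is the step of the alarm.
4. In an audit, observe at every remaining step. Keep choosing controls as $\pi$ would, ignoring the extra observations.

| Version | $\mu_h$ | $\rho_h$ |
|---|---|---|
| Randomized | $\chi^{1-h/H}$ | $\chi^{(h-1)/H}$ |
| Deterministic | $\chi$ | $1$ |
| Announced | $\sqrt\chi$ | $\sqrt\chi$ |

In the announced version, the coin of line 3 is tossed and announced at the alarm, before acting. Since $M=1$ at doubtful nodes, the alarm comes no later than line 3. In all versions $\rho_h$ is nonincreasing, $\chi\le\mu_h\le1$, and $\mu_h\rho_{h+1}=\chi$.

*Proof of Theorem 2.* **Failure events.** Call the estimates *valid* if for every $(s,a)$, every function $\phi$ arising in (3) and every $f:\mathcal S\to[0,1]$,

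$$|(\hat p-p)\phi|\le Bw,\qquad \hat pf\le(1+\tfrac1H)pf+w,\qquad pf\le(1+\tfrac1H)\hat pf+w,\tag{4}$$

where $w=w(n(s,a))$. These are trivial if $w=1$.

For each $(s,a)$ there are at most $H(2A)^H$ functions $\phi$. They are fixed and take values in $[0,B]$, so Hoeffding's inequality gives the first bound. Bernstein's inequality gives $|\hat p(s')-p(s')|\le p(s')/(2H)+2H\iota/n$, which implies the other two. By a union bound that includes all $n\le\bar n$, the estimates are always valid with probability at least $1-\delta/2$.

**Mistakes are charged to audits.** Condition on the past before an episode with valid estimates. States and controls have the same law as under $\pi$, and an audit costs at most $cH$. Let $M^\circ$ be the analogue of $M$ under $p$. At a node that is not doubtful, Lemma 3 gives

$$M^\circ\le3(M+\eta),\qquad M^\circ\ge M/3-\eta.$$

Consider a step before the alarm, and let $(h,s)$ be the latest node. This node is not doubtful, so $\pi$ is $\epsilon/4$-optimal at the step by Lemma 4. An audit is impossible if $h=H$. Otherwise its conditional probability is at most

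$$\rho_{h+1}M^\circ(h,s)\le3\rho_{h+1}(\mu_h+\eta)\le6\chi.$$

Its expected cost is at most $6\chi cH=\epsilon/2$. Hence no step before the alarm is a mistake.

At the alarm, $M^\circ\ge\mu_j/3-\eta\ge\mu_j/6$. In the first two versions, an audit then follows with probability at least $\mu_j\rho_j/6=\chi^\nu/6$.

In the announced version, a mistake requires either heads or a visit to a doubtful node, again by Lemma 4. Conditioned on these events, an audit has probability at least $\sqrt\chi/6$ and exactly $\sqrt\chi$ respectively. In every version, therefore,

$$\Pr(\text{the episode has a mistake})\le7\chi^{-\nu}\Pr(\text{audit}).\tag{5}$$

**Audits make progress.** Let $Y=H^{-1}\sum_iw_i\mathbb 1[n(s_i,a_i)<\bar n]\in[0,1]$, summed over the audited steps of the episode. Apply Lemma 3 with the kernels exchanged and $F=H^{-1}\sum w_i$. This gives $U\le6H\,\mathbb E\sum w_i$. Audits start at nodes with $U>\eta$, so

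$$\mathbb E[Y]\ge\Big(\frac\eta{6H^2}-\xi\Big)\Pr(\text{audit})=\xi\Pr(\text{audit}).\tag{6}$$

Every audited transition is recorded, and the counts lag by at most $H$. Since $\bar n=\tilde O(H/\xi^2+SH/\xi)$, summing over all episodes gives

$$\sum Y\le\frac{SA}H\Big(H+\sum_{n<\bar n}w(n)\Big)=\tilde O\big(SA(1/\xi+S)\big).$$

Apply Lemma 1 to the indicators of episodes with mistakes, and to $Y$, each multiplied by the indicator of validity. By (5) and (6), with overall probability at least $1-\delta$, at most $\tilde O(\chi^{-\nu}\xi^{-1}SA(1/\xi+S))$ episodes contain a mistake. Multiplying by $H$ proves the theorem. ∎

We now prove the two lemmas used above. The first compares the estimated and true dynamics.

**Lemma 3.** *Under (4), for any $[0,1]$-valued function $F$ of the state trajectory of $\pi$ from a node,*

$$\mathbb EF\le3\Big(\hat{\mathbb E}F+\hat{\mathbb E}\sum w_i\Big),\qquad \hat{\mathbb E}F\le3\Big(\mathbb EF+\hat{\mathbb E}\sum w_i\Big).$$

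*The same holds with the two kernels exchanged.*

*Proof.* Condition on the states up to step $i$. Let $v_i$ and $\hat v_i$ be the conditional means of $F$ under $p$ and $\hat p$, and let $\hat W_i$ be the conditional mean of $\sum_{j\ge i}w_j$ under $\hat p$. With $\kappa=1+1/H$, we claim that

$$v_i\le\kappa^{H+1-i}(\hat v_i+\hat W_i),\qquad \hat v_i\le\kappa^{H+1-i}(v_i+\hat W_i).$$

Both hold at $i=H+1$. The first follows by backward induction from $v_i=pv_{i+1}\le\kappa\hat pv_{i+1}+w_i$. For the second,

$$\hat v_i\le\kappa^{H-i}(\hat pv_{i+1}+\hat p\hat W_{i+1})\le\kappa^{H-i}(\kappa v_i+\hat W_i).$$

Finally $\kappa^H<3$. We used only the last two inequalities of (4), which are symmetric in the kernels. ∎

The second lemma shows that $U$ certifies a whole plan, including its unobserved steps.

**Lemma 4.** *Under (4), at every step of the plan chosen at $(h,s)$, the policy $\pi$ is $18H^2U(h,s)$-optimal from the true belief.*

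*Proof.* No information arrives during a plan, and losses are nonnegative. By (1), it suffices to treat the node itself.

Backward induction with (4) gives $\tilde\alpha\ge\alpha$ and $\tilde V\ge V$ pointwise. At each node let $\Gamma=V-\alpha\in[0,B]$, where $\alpha$ is the true α-vector of the plan that $\pi$ chooses there. Telescope (3) along the trajectory under each kernel, summing $\Gamma$ over the nodes visited:

$$V_h(s)=\mathbb E\Big[\sum\Gamma+\sum R_i\Big]=\hat{\mathbb E}\Big[\sum\Gamma+\sum R_i+\sum(p-\hat p)\phi_i\Big].$$

Also $V_h(s)\le\tilde V_h(s)=\hat{\mathbb E}\sum R_i+BU$. Together with (4), this gives $\hat{\mathbb E}\sum\Gamma\le2BU$. Lemma 3 with $F=\sum\Gamma/(HB)$ now bounds the suboptimality:

$$\mathbb E\sum\Gamma\le3(2B+HB)U\le18H^2U.\qquad∎$$

### A.3 The continuing algorithm

We again use payoffs $R_t\in[0,2]$. Set

$$L=\frac1{1-\gamma},\quad B=4L^2,\quad T=\Big\lceil L\ln\frac{8B}\epsilon\Big\rceil,\quad \eta=\frac\epsilon{16BTL},\quad \iota=C_0\ln\frac{2SAL}{\epsilon\delta}.$$

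Let $\bar n$ be the least power of two above $S^2\iota^3/\eta^3$. Let $n_t(s)$ be the minimum, over controls $a$, of the number of recorded transitions from $(s,a)$ before step $t$. Call $s$ *new* if $n_t(s)<\bar n$. Write $\mathsf h^2(P,Q)=1-\sum\sqrt{PQ}$, and define

$$g(n)=\min\Big\{1,\ \frac{4S}n\ln\frac{2SA(n+1)}\delta\Big\},\qquad g(0)=1,\qquad g_t(s)=g(n_t(s)).$$

**Belief estimate.** Let $\hat p_t$ use the first $n_t(s)$ samples of each $(s,a)$. Propagate the last observed state through the subsequent controls with $\hat p_t$, obtaining $\hat b_t$. Do the same with every kernel whose rows at each $s$ are within $g_t(s)$ of those of $\hat p_t$ in $\mathsf h^2$. Let $d_t$ be the largest total variation distance between such a belief and $\hat b_t$.

**Planner.** Round $\min\{n_t(s),\bar n\}$ down to a power of two, or to zero, obtaining $\tilde n(s)$. The planner's model uses the first $\tilde n(s)$ samples of each $(s,a)$. It adds the bonus $2Le_t(s)$, where $e_t(s)=\min\{1,\sqrt{2g(\tilde n(s))}\}$. Its optimal value $\tilde V_t$ lies in $[0,B]$, and the model changes at most $S(1+\log_2\bar n)$ times. States that are not new have $e_t(s)\le\eta$.

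Here an *audit* is a single step from an observed state that plays its least-sampled control (with fixed tie-breaking) and observes.

**Algorithm 2** (step $t$)

1. If $d_t>\eta$ and no check is pending, schedule a check for step $t+T$.
2. Let the *planned* choice be optimal at $\hat b_t$ in the planner's model.
3. The *default* choice is an audit if step $t-1$ was surprising and $n_t(s_t)\le\bar n$. Otherwise it is the planned choice, with $o_t=1$ if a check is due.
4. Toss independent coins $Z_t,Y_t$ of bias $\eta$. Start from the default. If $Z_t=1$, set $o_t=1$. If $Y_t=1$ and $s_t$ is observed, audit.
5. Call the step *surprising* if the executed choice differs from the default.

A surprising step always observes, so line 3 is well defined. Everything the algorithm remembers is a function of the path.

A *stretch* runs from a step whose state is observed to the first step that observes. The counts $n_t$ are constant on a stretch. For $t$ in a stretch starting at $\ell$, let

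$$U_t=\sum_{i=\ell}^{t-1}\langle b_i,g_i\rangle,$$

and let $U_t^{\rm new}$ be the contribution of new states. Put $\Lambda=\sum_{t\ge1}\langle b_t,g_t\mathbb 1_{\rm new}\rangle$.

*Proof of Theorem 4.* **Failure events.** Let $\sigma$ be the first step at which, for some $(s,a)$ and $n$, the first $n$ recorded samples have an empirical law $\hat P$ with $\mathsf h^2(\hat P,p(\cdot|s,a))>g(n)$. The method of types gives $\Pr(\mathrm{KL}(\hat P\|P)>y)\le(n+1)^Se^{-ny}$, and $\mathsf h^2\le\mathrm{KL}$. A union bound therefore gives $\Pr(\sigma<\infty)\le\delta/4$.

By Lemmas 5 and 6, outside a further event of probability $\delta/4$,

$$d_t^2\le144U_t^{\rm new}+\eta^2/2\ \text{ for all }t,\qquad \Lambda=\tilde O(S^2A/\eta).\tag{7}$$

**Most steps are calm.** Call a step *calm* if no check is pending or due after line 1, and line 3 does not force an audit. By (7), $d_t>\eta$ implies $\eta^2<d_t^2\le288U_t^{\rm new}$. Each stretch contains at most $T+1$ such steps and schedules at most one check. Thus

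$$\sum_td_t^2\,\mathbb 1[d_t>\eta]\le288(T+1)\Lambda,\tag{8}$$

and there are at most $288\Lambda/\eta^2$ checks. Line 3 forces at most $SA(\bar n+1)$ audits. The number of steps that are not calm is therefore $\tilde O(TS^3A/\eta^3)$, which is within the claimed bound.

**Value at a calm step.** Before $\sigma$, the planner's rows at $s$ are within $e_t(s)$ of $p$ in total variation. True returns lie in $[0,2L]$, so the bonus makes every policy's value optimistic. Hence $\tilde V_t\ge V^*$.

Put $\Psi_t=\mathbb 1[t<\sigma]\tilde V_t(b_t)$. Let $O_t$ indicate that the planned choice is not executed. Let $J_t$ indicate that the planner's model changes after step $t$, or that $\sigma=t+1$. We claim that

$$\Psi_t\le\mathbb E\Big[R_t+\gamma\Psi_{t+1}+B\,\mathbb 1[t<\sigma]\big(O_t+J_t+2d_t+2\langle b_t,e_t\rangle\big)\,\Big|\,\mathcal F_t\Big].\tag{9}$$

This is trivial if $t\ge\sigma$, and also conditionally on $O_t=1$. Otherwise let $\tilde\alpha$ be the planner's optimal α-vector at $\hat b_t$. Since $\mathrm{TV}(b_t,\hat b_t)\le d_t$, we have $\tilde V_t(b_t)\le\langle b_t,\tilde\alpha\rangle+2Bd_t$.

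Expand $\tilde\alpha$ by one step. Removing that step's bonus and replacing its kernel by $p$ costs at most $2B\langle b_t,e_t\rangle$. What remains is at most the conditional mean of $R_t+\gamma\tilde V_t(b_{t+1})$. Finally $\tilde V_t(b_{t+1})\le\Psi_{t+1}+BJ_t$, which proves (9).

From a calm step, the next $T$ choices are all as planned unless one of $2T$ coins comes up heads. Hence $\mathbb E[O_{t+k}|\mathcal F_t]\le2\eta T$ for $k<T$. Define

$$X_i=\tfrac13\mathbb 1[i<\sigma]\big(J_i+d_i\mathbb 1[d_i>\eta]+\langle b_i,e_i\mathbb 1_{\rm new}\rangle\big)\in[0,1].$$

Iterating (9) for $T$ steps from a calm step $t<\sigma$ gives

$$V^*(b_t)-V_t^{\rm alg}\le B(\gamma^T+2\eta TL+4\eta L)+6B\sum_{k<T}\mathbb E[X_{t+k}|\mathcal F_t].$$

The first term is at most $\epsilon/2$. By Cauchy–Schwarz, a mistake at such a step requires

$$\sum_{k<T}\mathbb E[X_{t+k}^2|\mathcal F_t]\ge\frac{\epsilon^2}{144B^2T}.\tag{10}$$

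**Counting.** For each residue of $t$ modulo $T$, apply Lemma 1 to the block averages $T^{-1}\sum_{k<T}X_{t+k}^2$. With probability at least $1-\delta/4$, the left sides of (10) sum over all $t$ to at most $2T\sum_iX_i^2+2T^2\iota$.

On new states $e_i^2\le4g_i$. Together with (7), (8) and the bound on model changes, this gives $\sum_iX_i^2=\tilde O(TS^2A/\eta)$. So there are $\tilde O(B^2T^3S^2A/(\eta\epsilon^2))$ calm mistakes, which is also within the claimed bound. ∎

It remains to prove (7). We first bound the belief error over a stretch of any length.

**Lemma 5.** *If $t<\sigma$, then $d_t\le12\sqrt{U_t}$.*

*Proof.* Let $P,Q$ be laws of a finite path, and let $h_i$ be the value of $\mathsf h^2$ between their conditional laws at step $i$. We show that

$$\mathrm{TV}(P,Q)\le4\Big(\mathbb E_P\sum h_i\Big)^{1/2},$$

a version of the subadditivity in [16, 17].

Let $\zeta_i$ be the square root of the likelihood ratio $Q/P$ after $i$ steps. Under $P$, the process $\zeta_i^2$ is a supermartingale, and $\zeta_i$ has conditional mean $\zeta_{i-1}(1-h_i)$. Let $\tau$ be the first time that $\zeta>2$, or the end of the path. Then

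$$\mathbb E(\zeta_\tau-1)^2\le2(1-\mathbb E\zeta_\tau)=2\,\mathbb E\sum_{i\le\tau}\zeta_{i-1}h_i\le4\,\mathbb E\sum h_i.$$

Also $\mathrm{TV}(P,Q)=\mathbb E(1-\zeta_{\rm end}^2)_+\le2\,\mathbb E|\zeta_\tau-1|$, which proves the claim.

Before $\sigma$, the rows of $\hat p_t$ are within $g_t$ of $p$ in $\mathsf h^2$, and those of every kernel defining $d_t$ are within $4g_t$. The triangle inequality gives $d_t\le4\sqrt{U_t}+8\sqrt{U_t}$. ∎

Over infinite time, arbitrarily long stretches may occur. The last lemma shows that data accumulate fast enough to cover them.

**Lemma 6.** *With probability at least $1-\delta/4$, we have $\Lambda=\tilde O(S^2A/\eta)$ and $U_t-U_t^{\rm new}\le\eta^2/288$ for all $t$.*

*Proof.* Fix $s$. Let $I_i$ indicate an audit at $s$ at step $i$, and put $W_t=\sum_{i\le t}b_i(s)$. We claim that

$$\mathbb E[I_{i+1}|\mathcal F_i]\ge q_i\,\mathbb E[b_{i+1}(s)|\mathcal F_i],$$

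where $q_i=\eta$ if $s$ is new at step $i$, and $q_i=\eta^2$ otherwise.

If the default at step $i$ observes, then $Y_{i+1}=1$ produces an audit. If it does not, then $Z_i=1$, which is independent of $s_{i+1}$, makes the step surprising. On arrival at $s$, an audit then follows surely if $s$ was new, and with probability at least $\eta$ otherwise. This proves the claim.

Each audit increments a smallest count, so $\sum_{i<t}I_i\le A(n_t(s)+1)$. Apply Lemma 1 to $b_{i+1}(s)$, and to $I_{i+1}$ over even and odd $i$ separately. Since $q_i$ is nonincreasing, outside an event of probability $3e^{-\iota}$ we obtain

$$W_t=O\big(A(n_t(s)+\iota)/q_t\big)\quad\text{for all }t.\tag{11}$$

Group the steps at which $s$ is new by dyadic ranges of $n_t(s)+1$. By (11), each group contributes $\tilde O(SA/\eta)$ to $\Lambda$. Summing over groups and states gives the first assertion.

For each integer $j\ge1$, let $t_j$ be the first step with $W_t\ge j$. This is a stopping time. Except with probability $e^{-\iota}/j^2$, some $Z_i$ equals 1 among the $\lambda_j=\lceil(\iota+2\ln j)/\eta\rceil$ steps starting at $t_j$. Assume that this holds for every $j$ with $t_j<\infty$.

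For a stretch starting at $\ell$, take $j=\lfloor W_\ell\rfloor+1$. The steps of the stretch before $t_j$ contribute at most 2 to $\sum b_i(s)$, and the rest contribute at most $\lambda_j$. By (11), the total is $O((\iota+\ln n)/\eta)$ when $n=n_\ell(s)\ge\bar n$. Multiplying by $g(n)$ and summing over states gives

$$U_t-U_t^{\rm new}=O\Big(\sup_{n\ge\bar n}\frac{S^2(\iota+\ln n)^2}{\eta n}\Big)=O(\eta^2/\iota).$$

For large $C_0$ this is at most $\eta^2/288$, and the total failure probability is at most $5Se^{-\iota}\le\delta/4$. ∎
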